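# A Sharp Threshold for Performance Collapse in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On rings and grids, the test accuracy of decentralized federated learning (DFL) can fall when clients and data are added. Sun, Shen and Tao called this *performance collapse* and derived a spectral-gap condition for it from a stability upper bound. An upper bound cannot show that collapse occurs, and stability is known to admit bounds that do not depend on the graph. We prove that collapse does occur and locate its threshold. Consider $L$-smooth non-convex losses, independently drawn clients, step size $\mu/\tau$, and any sequence of vertex-transitive topologies with spectral dimension $d_s$. We show that 1) centralized federated learning (CFL) does not collapse at any cohort size; 2) DFL has the same guarantee if $\mu L<d_s/4$; and 3) if $\mu L>d_s/4$, arbitrarily small gradient noise can make the DFL output worse than its initialization by a fixed fraction of the loss range. The failure occurs with identically distributed data and zero generalization gap. On rings and grids it occurs on problems that CFL solves to optimality. As a consequence, avoiding collapse requires an inverse spectral gap of at most $m^{1/(2\mu L)+o(1)}$ for $m$ clients. This exponent is optimal, but the condition is not sufficient.

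**Index Terms:** Federated learning, decentralized learning, performance collapse, spectral dimension, lower bounds.

## I. Introduction

`FedAvg` [2] averages local models on a server, while `D-FedAvg` [3] averages them among neighbors in a graph. Sun, Shen and Tao [1] compared the two as the number of clients $m$ grows and the local sample size $S$ stays fixed. Test accuracy rose on the complete and exponential graphs, but eventually fell on the grid and the ring. Their stability bound grows with $m$ once the inverse spectral gap $\kappa$ exceeds $\sqrt m$, so they proposed $\kappa=O(\sqrt m)$ as a necessary requirement on the topology.

This leaves the phenomenon unexplained. The bound in [1] has no matching lower bound. Moreover, Le Bars et al. [5] bound the generalization gap of non-convex decentralized SGD independently of the graph, and this extends to local steps (Lemma 1). The question is therefore open:

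<p align="center"><i>On which topologies can adding clients destroy the test performance of DFL?</i></p>

We answer it in the step-size regime of [1], namely $\eta_\tau=\mu/\tau$ with $c=\mu L\le1$. Two effects compete. Negative curvature can enlarge a perturbation by a factor $t^c$ in $t$ rounds. Gossip shrinks *independent* perturbations by $\sqrt{p_t}\approx t^{-d_s/4}$, where $p_t$ is a return probability of the gossip walk. If gossip wins, no admissible loss can separate the clients. If curvature wins, distant clients descend in different directions, and their average can be worse than the starting point.

We measure this by the worst-case degradation $\mathcal R_T$, the largest expected increase of the test loss over its initial value within $T$ rounds. Table I summarizes the results.

**Table I.** Degradation for $T^c\le mS$. Here $U$ is the loss range, $\sigma$ is the gradient noise, $K$ is the local interval, and $\mathcal E_0=\sigma^2K^{2c}/L$.

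| Method | Condition | $\mathcal R_T$ |
|---|---|---|
| `FedAvg` | any cohort size | $O(\mathcal E_0)$ |
| `D-FedAvg` | $c<d_s/4$ | $O(\mathcal E_0)$ |
| `D-FedAvg` | $c>d_s/4$ | reaches $\Omega(U)$ for every $\sigma>0$ |
| `D-FedAvg`, $d$-dimensional torus | $c>d/4$, large $T$ and $m$ | $\Theta\big(\min\{U,\ \mathcal E_0\min(T,m^{2/d})^{2c-d/2}\}\big)$ |

Our contributions are as follows.

- We prove that $\mu L=d_s/4$ is the collapse threshold for every sequence of vertex-transitive topologies.
- We separate CFL from DFL in actual test loss. On one problem, CFL approaches the global minimum with any cohort size, while DFL is worse than the untrained model.
- We find the optimal exponent in the necessary spectral-gap condition. It equals the exponent $1/2$ of [1] exactly when $\mu=1/L$.
- We determine, up to constants, the worst-case loss from merging the local models on every vertex-transitive topology.

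Sec. II reviews related work and Sec. III sets up the problem. Sec. IV states the theorems, Sec. V compares them with published experiments, and Sec. VI concludes. Sec. VII proves the key lemmas, and the Appendix proves the theorems.

## II. Related Work

**Centralized federated learning.** The convergence of `FedAvg` under heterogeneity and partial participation is analyzed in [16]. Stability analysis goes back to [17] and, for SGD with step size $\mu/\tau$, to [4]. It is applied to `FedAvg` in [1]. Our centralized bound combines these standard tools and serves as the baseline.

**Decentralized federated learning.** The usual non-convex rates [7] depend on the spectral gap and tune the step size to it. Takezawa et al. [8] refine the noise term using the whole spectrum, but the gap remains in the other terms. They also observe that clients may reach different stationary points on a disconnected graph. Vogels et al. [9] relate noise averaging to random walks and spectral dimension in convex problems. Zhu et al. [10] give sufficient conditions for local models to be mergeable. Li et al. [11] bound noise accumulation in two-layer networks by row norms of accumulated gossip matrices. To our knowledge, no earlier work gives a collapse threshold with proofs on both sides.

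Our upper bound feeds the client-by-client stability recursion of [5], [6] into the Efron–Stein inequality [13]. Our lower bound borrows two ideas from physics. Regions that have not communicated break a symmetry independently [14], and such dynamics become solvable when the field has many components [15].

## III. Problem Formulation

*a) Notations.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $a_+=\max(a,0)$, and $\mathbf P_m=\mathbf 1\mathbf 1^\top/m$. Positive constants $C,\gamma$ may change between lines and depend only on $c$ unless stated otherwise. The symbol $\asymp$ means equality up to such constants.

*b) Fundamental problems.* Client $i\in[m]$ holds $S$ independent samples $z_{i,j}\sim\mathcal D_i$. The test and training losses are
$$F(w)=\frac1m\sum_i\mathbb E_{z\sim\mathcal D_i}f(w,z),\qquad f(w)=\frac1m\sum_if_i(w),\quad f_i(w)=\frac1S\sum_jf(w,z_{i,j}).$$
Training starts at a common deterministic point $w^0$. A round has $K$ steps, and step $\tau\ge1$ belongs to round $t(\tau)=\lceil\tau/K\rceil$. In step $\tau$, each active client takes a gradient step of size $\eta_\tau=\mu/\tau$ on a uniformly drawn local sample. We denote its model after this step by $w_{i,\tau}$.

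Throughout, $c=\mu L\in(0,1]$. Put $\Pi_\tau=\prod_{s\le\tau}(1+\eta_sL)$. Since $(1+1/s)^c\le1+c/s\le e^{c/s}$,
$$\tau^c\le\Pi_\tau\le2\tau^c,\qquad \Pi_\tau/\Pi_s\le(\tau/s)^c\qquad(1\le s\le\tau).\tag{1}$$

*c) Centralized FL.* In round $t$, a fresh uniform cohort of $n$ clients starts from $w^{t-1}$. The mean of their final models is $w^t$.

*d) Decentralized FL.* All $m\ge2$ clients are active. At the start of each round, client $i$ replaces its model by $\sum_ja_{ij}w_j$. The output after round $t$ is $w^t=\frac1m\sum_iw_{i,tK}$. In both methods, $\bar w_\tau$ is the mean of the active models after step $\tau$.

**Definition 1 (Topology).** The matrix $\mathbf A=[a_{ij}]$ is nonnegative, symmetric and doubly stochastic, with $\lambda=\|\mathbf A-\mathbf P_m\|_{op}<1$. It is *vertex-transitive*: any client can be mapped to any other by a permutation that preserves $\mathbf A$. We set $\kappa=1/(1-\lambda)$.

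The coefficient $\kappa_\lambda$ in [1] is of order $\kappa$ as $\lambda\to1$.

**Definition 2 (Spectral dimension).** For $t\ge1$, let $p_t=\frac1m\operatorname{tr}\mathbf A^{2(t-1)}$. Put
$$B_T(b)=\max_{1\le t\le\min(T,\kappa)}t^{2b}p_t,\qquad Z_T=\sum_{1\le t\le\min(T,\kappa)}t^{2c-1}p_t .$$
A sequence of topologies with $m\to\infty$ has spectral dimension
$$d_s=\sup\{d\ge0:\ \sup\nolimits_mB_\infty(d/4)<\infty\}.$$

By transitivity, $p_t=\sum_j(\mathbf A^{t-1})_{ij}^2$ for every $i$. The sequence $p_t$ is nonincreasing, with $p_1=1$ and $p_t\ge1/m$. Hence $B_T(c)/2\le Z_T\le(1+\ln T)B_T(c)$. Also, since $(1-1/\kappa)^{\kappa-1}\ge e^{-1}$,
$$mp_t\ge1+e^{-2}\qquad\text{for }t\le\kappa.\tag{2}$$

**Definition 3 (Collapse).** The *degradation* and the *merging gap* are
$$\mathcal R_T=\sup\max_{t\le T}\mathbb E[F(w^t)-F(w^0)],\qquad \mathcal M_T=\sup\max_{t\le T}\mathbb E\Big[F(w^t)-\frac1m\sum_iF(w_{i,tK})\Big].$$
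The suprema range over all finite-dimensional problems satisfying Assumptions 1–3 below and over all $w^0$. Let $T_m=\lfloor(mS)^{1/c}\rfloor$ and $\mathcal E_0=\sigma^2K^{2c}/L$. A sequence of topologies is *safe* if $\sup_m\mathcal R_{T_m}=O(\mathcal E_0)$. It *collapses* if there is $\gamma>0$ such that $\limsup_m\mathcal R_{T_m}\ge\gamma U$ for all $\sigma>0$, $K$ and $S$.

## IV. Stability and Performance Collapse

**Assumption 1.** Each $f(\cdot,z)$ is $L$-smooth and takes values in $[0,U]$.

**Assumption 2.** $\|\nabla f(w,z)-\nabla f(w,z')\|\le\sigma$ for all $w,z,z'$.

**Assumption 3.** The distributions $\mathcal D_1,\dots,\mathcal D_m$ are drawn independently from a common law.

**Discussions.** Assumption 2 covers both sampling noise and heterogeneity. For a given $\sigma$ it is stronger than the variance bound in [1], although Assumption 1 always implies it with $\sigma=2\sqrt{2LU}$. Assumption 3 includes identical distributions and independently drawn Dirichlet label proportions. All our lower bounds use identical distributions.

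The first lemma shows that overfitting costs at most $2\mathcal E_0$ up to round $T_m$, whatever the topology.

**Lemma 1 (Generalization gap).** For both methods,
$$|\mathbb E[F(w^T)-f(w^T)]|\le\varepsilon_G:=\frac{2\sigma^2(TK)^c}{LmS}.$$

### A. Test Loss of CFL

**Theorem 1.** For every cohort size $n$, `FedAvg` satisfies
$$\mathbb E[F(w^T)-F(w^0)]+\frac12\sum_{\tau\le TK}\eta_\tau\mathbb E\|\nabla f(\bar w_{\tau-1})\|^2\le C\mathcal E_0+\varepsilon_G.\tag{3}$$
In particular, $\mathcal R_{T_m}\le C\mathcal E_0$ for all $m$.

### B. Test Loss of DFL

**Theorem 2.** On every topology, `D-FedAvg` satisfies (3) with right side $C\mathcal E_0Z_T+\varepsilon_G$. Moreover,
$$\mathcal M_T\asymp\min\{U,\ \mathcal E_0B_T(c)\}.$$

**Theorem 3.** For $0<b<c$ there are $C_b,\gamma_b>0$, depending only on $b$ and $c$, with the following property. On every topology with $K^{2c}B_T(b)\ge C_b$, `D-FedAvg` satisfies
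$$\mathcal R_T\ge\gamma_b\min\{U,\ \mathcal E_0B_T(b)\}.$$
The bound is attained by a problem with identical client distributions whose training and test losses agree at every iterate.

Together these give the main result.

**Corollary 1 (Sharp threshold).** A sequence of topologies is safe if $\mu L<d_s/4$ and collapses if $\mu L>d_s/4$.

**Corollary 2 (Spectral gap).** If $\kappa\ge m^{1/(2\mu L)+\epsilon}$ for some $\epsilon>0$ and infinitely many $m$, the sequence collapses. There is a safe sequence with $\kappa=m^{1/(2\mu L)}$, so the exponent is optimal.

**Table II.** Common topologies, for $\mu L\le1$. The entries are verified in Appendix C.

| Topology | Order of $\kappa$ | $d_s$ | Safe | Collapses |
|---|---|---|---|---|
| `full` | $1$ | $\infty$ | always | never |
| `exp` | $\ln m$ | $\ge4$ | always | never |
| `ring` | $m^2$ | $1$ | $\mu L<1/4$ | $\mu L>1/4$ |
| `grid` (periodic) | $m$ | $2$ | $\mu L<1/2$ | $\mu L>1/2$ |
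| $d$-dimensional torus | $m^{2/d}$ | $d$ | $\mu L<d/4$ | $\mu L>d/4$ |
| $(1-\frac1{\ln m})\mathbf I+\frac1{\ln m}\mathbf P_m$ | $\ln m$ | $0$ | never | always |

**Remark 1 (The gap does not decide).** The exponential graph and the last row of Table II have spectral gaps of the same order and opposite behavior. The five-dimensional torus has a much smaller gap than either and is always safe.

**Remark 2 (Tightness for CFL).** With identical client distributions, the first round of `FedAvg` is the first round of `D-FedAvg` on $n$ clients. Theorem 3 with $T=1$ therefore gives CFL a degradation of $\Omega(\min\{U,\mathcal E_0\})$ when $n\ge2$ and $K$ exceeds a constant.

### C. Comparisons between CFL and DFL

The hard problem in Theorem 3 may depend on the topology. On tori it can be chosen independently of $m$, and CFL solves it.

**Theorem 4.** Consider $d$-dimensional tori with $d<4c$. There are $\gamma,\epsilon>0$, depending only on $c$ and $d$, such that the following hold.

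(a) Fix $L,U,\sigma,K$. There are $T_0$ and $C'$ such that, for each $T\ge T_0$, one problem has both properties below for all $S$.

- On every torus with $T\le\epsilon m^{2/d}$, `D-FedAvg` has $\mathbb EF(w^T)\ge F(w^0)+\gamma U$.
- For all $1\le n\le m$, `FedAvg` has $F(w^T)-\min F\le C'U\,(n^{1/(2c)}/T)^{c/4}$, and $\min F\le F(w^0)-U/2$.

The problem depends on $T$ only through its dimension.

(b) If $T\le T_m$, and $T$ and $m$ exceed a constant, then
$$\mathcal R_T\asymp\min\{U,\ \mathcal E_0\min(T,m^{2/d})^{2c-d/2}\},$$
with all constants depending only on $c$ and $d$.

**Remark 3 (Separation).** The window $m^{1/(2c)}\ll T\le\epsilon m^{2/d}$ is nonempty for large $m$ because $d<4c$. Within it, CFL is asymptotically optimal for every cohort size, as is a single client training alone. DFL has excess test loss above $U/2$.

**Remark 4 (Constant step sizes).** With $\eta_\tau=c/L$, the DFL conclusion of Theorem 4(a) holds on tori of every dimension (Appendix D).

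## V. Relation to Reported Experiments

We ran no new experiments. With $S=1000$ and $m$ growing from 30 to 50, [1] reports that accuracy falls from 63.50% to 58.30% on the ring and rises from 71.36% to 75.69% on the complete graph. The grid declines more mildly, and the exponential graph improves. Table II separates these four graphs in the same way when $\mu L>1/2$. Liang et al. [12] also report falling accuracy on growing rings, together with a large increase in model disagreement. This agreement is qualitative, since our lower bounds use constructed losses.

## VI. Conclusion

Performance collapse is a real worst-case difference between CFL and DFL, and it does not require overfitting. It appears when negative curvature amplifies the clients' independent perturbations faster than gossip averages them, which happens above $\mu L=d_s/4$. Two cases remain open. At the threshold itself, we determine the merging gap but not the degradation. Topologies that are not vertex-transitive, including the star, are not covered.

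## VII. Proofs of Key Lemmas

**Proof of Lemma 1.** We follow [4], [5]. Condition on the client distributions. Replace $z_{i,j}$ by an independent copy, keep all sampling decisions, and call the new output $\tilde w^T$.

Consider the mean distance between corresponding active models in the two runs. Communication does not increase it. A local step multiplies it by at most $1+\eta_\tau L$ and adds at most $\eta_\tau\sigma/(mS)$ in expectation. In CFL, the factor $1/(mS)$ arises as $\frac1n\cdot\frac nm\cdot\frac1S$. Thus $\mathbb E\|w^T-\tilde w^T\|\le\sigma\Pi_{TK}/(LmS)$.

The generalization gap is the average over $(i,j)$ of $\mathbb E[f(\tilde w^T,z_{i,j})-f(w^T,z_{i,j})]$. The two outputs have the same law, so we may subtract $f(\cdot,z_0)$ from the loss for a fixed $z_0$. The difference is $\sigma$-Lipschitz, and (1) finishes the proof. ∎

**Lemma 2 (Descent).** If $\eta L\le1$ and $G=\nabla f(w)$, then for all vectors $\nu,e$,
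$$f(w-\eta(G+\nu+e))\le f(w)-\frac\eta2\|G\|^2-\eta(1-\eta L)\langle G,\nu\rangle+\frac32\eta\|e\|^2+L\eta^2\|\nu\|^2 .$$

**Proof.** Smoothness bounds the increment by
$$-\eta(1-\tfrac{\eta L}2)\|G\|^2-\eta(1-\eta L)\langle G,\nu+e\rangle+\tfrac{L\eta^2}2\|\nu+e\|^2.$$
Now use $-2\langle G,e\rangle\le\|G\|^2+\|e\|^2$ and $\|\nu+e\|^2\le2\|\nu\|^2+2\|e\|^2$. ∎

**Lemma 3 (Consensus).** In DFL, let $\Xi_\tau^2=\frac1m\sum_i\mathbb E\|w_{i,\tau}-\bar w_\tau\|^2$. Then
$$\max_{\tau\le TK}L\,\Xi_\tau^2\le C\mathcal E_0B_T(c),\qquad\sum_{\tau\le TK}\eta_\tau L^2\Xi_\tau^2\le C\mathcal E_0Z_T.$$

**Proof.** Let $X_t$ be the maximum of $L\Xi_\tau/\sigma$ over round $t$.

*Rounds $t\le\kappa$.* Let $\chi_j$ be the whole sequence of samples used by client $j$. These sequences are i.i.d. and determine all iterates. Suppose we change $\chi_j$. Gossip multiplies the vector of distances between the two runs by at most $\mathbf A$, entrywise. A local step multiplies it by at most $1+\eta_\tau L$ and adds at most $\eta_\tau\sigma$ in entry $j$. Hence $w_{i,\tau}$ moves by at most $\frac\sigma L(\mathbf R_\tau)_{ij}$, where
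$$\mathbf R_\tau=\sum_{s\le\tau}\frac cs\,\frac{\Pi_\tau}{\Pi_s}\,\mathbf A^{t(\tau)-t(s)}.$$

The Efron–Stein inequality [13] states that a square-integrable function $Y$ of independent variables satisfies $\mathbb E\|Y-\mathbb EY\|^2\le\frac12\sum_j\mathbb E\|Y-Y^{(j)}\|^2$, where $Y^{(j)}$ resamples variable $j$. By transitivity, $\mathbb Ew_{i,\tau}$ does not depend on $i$. Since the mean minimizes the sum of squared distances,
$$\Xi_\tau^2\le\frac1m\sum_i\mathbb E\|w_{i,\tau}-\mathbb Ew_{i,\tau}\|^2\le\frac{\sigma^2}{L^2m}\|\mathbf R_\tau\|^2.$$

We have $\|\mathbf A^k\|^2=mp_{k+1}$, and the sum of $cs^{-1-c}$ over round $k$ is at most $4k^{-1-c}$. For $\tau$ in round $t$, (1) and the triangle inequality give
$$L\Xi_\tau/\sigma\le4\tau^c\sum_{k\le t}k^{-1-c}\sqrt{p_{t-k+1}}.\tag{4}$$
Split the sum at $k=t/2$. Use monotonicity of $p$ in the first part and Cauchy–Schwarz in the second:
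$$X_t^2\le CK^{2c}\Big(t^{2c}p_{\lceil t/2\rceil}+\frac1t\sum_{k\le t}p_k\Big).$$
Over $t\le\min(T,\kappa)$, it follows that
$$\max_tX_t^2\le CK^{2c}B_T(c),\qquad\sum_tX_t^2/t\le CK^{2c}Z_T.\tag{5}$$

*Rounds $t>\kappa$.* Gossip contracts $\Xi$ by $\lambda$. A local step multiplies $L\Xi/\sigma+1$ by at most $1+\eta_\tau L$. To see this, compare each new model with $\bar w-\eta_\tau\nabla f(\bar w,z_0)$. By (1), $X_t+1\le\frac t{t-1}(\lambda X_{t-1}+1)$, that is,
$$\frac{X_t}t\le\lambda\frac{X_{t-1}}{t-1}+\frac1{t(t-1)}.$$
Unroll from $t_0=\lfloor\kappa\rfloor\ge\kappa/2$, use $\lambda\le e^{-1/\kappa}$, and split the sum at $t/2$:
$$X_t\le\frac{2et}\kappa e^{-t/\kappa}X_{t_0}+\frac{2t}\kappa e^{-t/(2\kappa)}+\frac{8\kappa}t\le C(X_{t_0}+1)\frac\kappa t.$$
Since $\sum_{t>t_0}\kappa^2/t^3\le2$ and $1\le B_T(c)\le2Z_T$, (5) holds over all $t\le T$.

Finally, the step sizes in round $t\ge2$ sum to at most $2\mu/t$. By (4), round 1 contributes at most $16\sigma^2\mu\sum_{\tau\le K}\tau^{2c-1}\le C\mathcal E_0$ to the claimed sum. ∎

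### The hard problem

We construct the problem with $L=1$, so that $\eta_\tau=c/\tau$, and rescale afterwards. Fix $\delta=1/100$ and parameters $r\in(0,1]$, $u\in[1,3)$ and $\zeta\in(0,c/12]$. For $\rho\ge0$, define $H(0)=\omega(0)=0$ and
$$H'(\rho)=\min\{\rho,\ r,\ (3-\rho)_+/2\},\qquad\omega'(\rho)=\delta\min\{(\rho-u)_+,\ (3-\rho)_+\},$$
$$h(\rho,y)=-H(\rho)+\tfrac14\sin^2y-\omega(\rho)\sin y.$$
At radius $\rho>u$, a small positive $y$ lowers $h$. At smaller radius, the same $y$ raises it. The local models will be in the first region and their average in the second.

Three more functions inject noise in the first step only:

- $\phi(0)=0$ and $\phi'(s)=\frac18\min\{s_+,\zeta,(6-s)_+\}$;
- $q(\xi)=\frac\zeta2(1+\cos(\xi/\zeta))$ for $|\xi|\le\pi\zeta$, and $q=0$ elsewhere;
- $\psi(\xi)=\frac18\int_\xi^\infty(32\zeta/c-|s|)_+\,ds$.

Every client samples $z$ uniformly from $[D]$. The model is $w=(x,y,\xi)\in\mathbb R^D\times\mathbb R\times\mathbb R$, the initialization is $0$, and the loss is
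$$g(w,z)=h(\|x\|,y)+\phi(q(\xi)-x_z)+\psi(\xi).$$

**Lemma 4 (Admissibility).** The loss $g$ is $1$-smooth, has range of length at most $3$, and satisfies Assumption 2 with $\sigma=\zeta$. Also $g(0,z)$ is a constant in $[0,65\zeta^2/c^2]$.

**Proof.** The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Note that $\omega$, $\omega'$ and $|\omega''|$ are at most $\delta$.

In the $x$-directions orthogonal to $x$, the Hessian of $h(\|x\|,y)$ has eigenvalue $-(H'+\omega'\sin y)/\rho$. This lies in $[-1,\delta]$, since $H'\le\min(\rho,1)$ and $\omega'\le\delta(\rho-1)_+$. The remaining block has entries
$$h_{\rho\rho}=-H''-\omega''\sin y,\qquad h_{\rho y}=-\omega'\cos y,\qquad h_{yy}=\tfrac12\cos2y+\omega\sin y.$$
For $\rho<1$ it is diagonal, with entries in $[-1,\frac12]$. For $\rho>1$ we have $-H''\in\{0,\frac12\}$, so its norm is at most $0.52$.

The other terms add $\phi'q''+\psi''\in[-\frac3{16},\frac3{16}]$ to the $(\xi,\xi)$ entry. They also add a rank-one matrix with the sign of $\phi''$ and norm at most $\frac5{32}$. If $\phi''<0$, then $x_z\le-4$, where the Hessian of $h(\|x\|,y)$ is at least $-0.52\,\mathbf I$. So all eigenvalues lie in $[-1,1]$.

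The other claims follow from
$$-\tfrac32-\delta^2\le h\le0.26,\quad0\le\phi\le\tfrac1{16},\quad0\le\psi\le\tfrac89,\quad0\le\phi'\le\tfrac\zeta8,\quad|q'|\le\tfrac12,$$
and $g(0,z)=\zeta^2/16+64\zeta^2/c^2$. ∎

To obtain general parameters, take
$$f(w,z)=La^2\big(g(w/a,z)-\inf g\big),\qquad La^2=\min\Big\{\frac U3,\ \frac{\sigma^2}{L\zeta^2}\Big\}.\tag{6}$$
This loss satisfies Assumptions 1 and 2. Iterates scale by $a$, and loss differences scale by $La^2$.

Next define a deterministic planar system. Start from $(\rho_1,y_1)=(c\zeta/8,0)$, and for $\tau\ge2$ set
$$\theta_\tau=\sqrt{p_{t(\tau)}/p_{t(\tau-1)}},\qquad\tilde\rho_\tau=\theta_\tau\rho_{\tau-1},\qquad(\rho_\tau,y_\tau)=(\tilde\rho_\tau,y_{\tau-1})-\eta_\tau\nabla h(\tilde\rho_\tau,y_{\tau-1}).$$
Put $\Gamma_t=h(\rho_{tK}/\sqrt{mp_t},\ y_{tK})$.

**Lemma 5 (Reduction to the plane).** For `D-FedAvg` on $g$, training and test losses agree at every iterate, and
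$$\mathbb E[F(w^t)-F(w^0)]\ge\Gamma_t-65\zeta^2/c^2-o(1),$$
$$\mathbb E\Big[F(w^t)-\frac1m\sum_iF(w_{i,tK})\Big]=\Gamma_t-h(\rho_{tK},y_{tK})+o(1).$$
Here $o(1)\to0$ as $D\to\infty$ with $tK$ fixed, uniformly in $m$, $S$ and $\mathbf A$.

**Proof.** Let $z_j$ be the first sample used by client $j$, and let $e_z$ denote a standard basis vector. The first step takes this client to $(\rho_1e_{z_j},0,4\zeta)$.

On the convex set $\Omega=\{x\ge0,\ \xi\ge4\zeta\}$, the $\phi$ term and its gradient vanish. A step there multiplies $x$ by a number in $[0,1+\eta_\tau]$ and does not decrease $\xi$. All later iterates and their averages therefore lie in $\Omega$, where the loss equals $h+\psi$ for every sample. All clients share the same $\xi$.

For any probability vector $\pi$, the quantity $\|\sum_j\pi_je_{z_j}\|^2-\|\pi\|^2$ is nonnegative and has mean at most $1/D$. Hence
$$\mathbb E\Big|\,\big\|\textstyle\sum_j\pi_je_{z_j}\big\|-\|\pi\|\,\Big|\le D^{-1/2}.\tag{7}$$

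Let $\beta_\tau=\rho_\tau/\sqrt{p_{t(\tau)}}\le\Pi_\tau$, and define
$$\hat x_{i,\tau}=\beta_\tau\sum_j(\mathbf A^{t(\tau)-1})_{ij}e_{z_j},\qquad E_\tau=\max_i\mathbb E\|(x_{i,\tau},y_{i,\tau})-(\hat x_{i,\tau},y_\tau)\|.$$
Then $E_1=0$. Let $x'=(\beta_{\tau-1}/\beta_\tau)\hat x_{i,\tau}$. This is the reference vector of client $i$ after any gossip preceding step $\tau$. Let $x''$ be its rescaling to norm $\tilde\rho_\tau$. By (7), $\mathbb E\|x'-x''\|\le\Pi_\tau D^{-1/2}$.

The gradient step is $2$-Lipschitz and sends $(x'',y_{\tau-1})$ to $(\frac{\rho_\tau}{\tilde\rho_\tau}x'',y_\tau)$, whereas $\hat x_{i,\tau}=\frac{\rho_\tau}{\tilde\rho_\tau}x'$. Thus $E_\tau\le2E_{\tau-1}+4\Pi_\tau D^{-1/2}$, and so $E_{tK}=o(1)$.

By (7), $\hat x_{i,tK}$ has norm $\rho_{tK}$ and the mean of these vectors has norm $\rho_{tK}/\sqrt{mp_t}$, up to errors with vanishing expectation. The claims follow because $h$ is Lipschitz and $\psi\ge0$. ∎

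We record three facts about the planar system. Write $\Lambda(s,\tau)=\sum_{s<j\le\tau}\eta_j$.

First, the $y$-update is increasing in $y$ and preserves $[0,1]$, as its values at the endpoints show. For such $y$ and $\rho\le3$, we have $H'(\rho)\le-h_\rho\le3-\rho$. Hence $\tilde\rho_\tau+\eta_\tau H'(\tilde\rho_\tau)\le\rho_\tau\le3$. Since $\cos y\ge\frac12$, we also have $y_\tau\ge(1-\frac{\eta_\tau}2)y_{\tau-1}+\frac{\eta_\tau}2\omega(\tilde\rho_\tau)$. Therefore
$$y_\tau\ge\tfrac12e^{-\Lambda(s,\tau)}\sum_{s<j\le\tau}\eta_j\omega(\tilde\rho_j).\tag{8}$$

Second, define the linearized radius $v_\tau=\rho_1(\Pi_\tau/\Pi_1)\sqrt{p_{t(\tau)}}$. By (1),
$$\tfrac{c\zeta}{16}\tau^c\sqrt{p_{t(\tau)}}\le v_\tau\le\tfrac{c\zeta}8\tau^c\sqrt{p_{t(\tau)}}.\tag{9}$$
The ratio $\rho_j/v_j$ starts at $1$ and changes only when $\tilde\rho_j>r$, in which case $\rho_j>r$. Considering the last such step gives
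$$\rho_\tau/v_\tau\ge\min\{1,\ r/\max\nolimits_{j\le\tau}v_j\}.\tag{10}$$

Third, call round $t$ *$(b,C_0)$-regular* if $p_{t'}\le C_0(t/t')^{2b}p_t$ for all $t'\le t$. For such a round and $N=tK$, (1) and $t(j)\ge j/K$ give
$$v_j\le2\sqrt{C_0}\,(j/N)^{c-b}v_N\qquad(j\le N).\tag{11}$$

The number $mp_t$ can be read as the number of nearly independent regions of the network. We treat large and bounded values separately.

**Lemma 6 (Many regions).** Let $r=u=1$, $b<c$ and $C_0\ge1$. There are $\gamma,C_1,\zeta_0>0$, depending only on $b,c,C_0$, such that $\Gamma_t\ge\gamma$ whenever $\zeta\le\zeta_0$, round $t$ is $(b,C_0)$-regular, $v_{tK}\ge9$ and $mp_t\ge C_1$.

**Proof.** Let $N=tK$, $M=(18\sqrt{C_0})^{1/(c-b)}$ and $s=\lfloor N/M\rfloor$. Since $9\le v_N\le\zeta N$, we have $s\ge1$ for small $\zeta_0$. With $\ell=\ln(2M)$, (11) yields
$$v_N\ge9,\qquad\max_{j\le s}v_j\le v_N/9,\qquad\Lambda(s,N)\le\ell.\tag{12}$$
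By (10), $\rho_sv_N/v_s\ge9$. In step $j$, the quantity $\ln(\rho/v)$ decreases by at most
$$\eta_j\big(1-H'(\tilde\rho_j)/\tilde\rho_j\big)\le\tfrac32\eta_j(\tilde\rho_j-1)_+.$$
As $\rho_N\le3$, we obtain $\sum_{s<j\le N}\eta_j(\tilde\rho_j-1)_+\ge\frac23$.

On $[0,3]$ we have $\omega(\rho)\ge\frac\delta4(\rho-1)_+^2$. Cauchy–Schwarz and (8) now give $y_N\ge y_*:=\delta e^{-\ell}/(18\ell)$. Take $C_1=36/\sin^2y_*$. Then $\rho_N/\sqrt{mp_t}\le1$, so
$$\Gamma_t\ge-\frac9{2mp_t}+\frac14\sin^2y_*\ge\frac18\sin^2y_*.\qquad∎$$

**Lemma 7 (Few regions).** Let $u=2.85$, $y_*=\frac12e^{-2}\omega(2.9)$ and $r=\frac1{24}\sin^2y_*$. For $0<b<c$ and $C_1\ge1$ there are $M,V\ge9$ with the following property. Suppose $t\le\kappa$ is $(b,1)$-regular, $v_{tK}\ge V$, and $mp_{t'}<C_1$ for all $t'\in[t/M,t]$. Then $\Gamma_{t'}\ge3r$ for some $t'\le t$.

**Proof.** Put $\rho_*=r/(2\sqrt{C_1})$. Choose positive integers $J,Q$ with $C_1^{-1/(2J)}\ge0.99$ and $c\ln(Q/2)\ge4/\rho_*+4$. Set
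$$V=2Q^J,\qquad M=(2V)^{1/(c-b)},\qquad N=tK,\qquad s_k=Q^k\lfloor N/Q^J\rfloor\quad(0\le k\le J).$$
Since $N\ge v_N\ge V$, we have $s_0\ge N/V\ge N/M$. Also $\Lambda(s_{k-1},s_k)\ge4/\rho_*+4$ for each $k\ge1$.

*The radius stays away from zero.* Let $s_0\le\tau\le N$. By (1), $v_\tau\ge v_N\tau/N\ge v_N/V\ge1$. For $j\le N/M$, (11) gives $v_j\le v_\tau$. For $N/M\le j\le\tau$, the hypothesis on $p$ gives $v_j\le\sqrt{C_1}\,v_\tau$. Hence $\rho_\tau\ge2\rho_*$ by (10).

*Some window has little mixing.* The product of $\theta_j$ over $(s_0,s_J]$ is at least $C_1^{-1/2}$. Its product over some window $W=(s_{k-1},s_k]$ is therefore at least $0.99$. In $W$, gossip lowers the radius by at most $3\ln(1/0.99)<1$ in total. Each step of $W$ with $\tilde\rho_j\le2.95$ raises it by at least $\eta_j\rho_*$.

The radius never exceeds $3$, so some $\tilde\rho_j$ exceeds $2.95$ within $\Lambda$-time $4/\rho_*+1$ of the start of $W$. From then on, $\tilde\rho\ge0.99\cdot2.95>2.9$ until the end of $W$. This remains true until the end of round $t'=t(s_k)$, because no further gossip intervenes.

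Apply (8) to a final stretch, ending at step $t'K$, of $\Lambda$-length between $1$ and $2$. It gives $y_{t'K}\ge y_*$. By (2), $\rho_{t'K}/\sqrt{mp_{t'}}\le3/\sqrt{1+e^{-2}}<u$. Since $H\le3r$, we conclude that $\Gamma_{t'}\ge-3r+\frac14\sin^2y_*=3r$. ∎

## Appendix: Proofs of Theorems

### A. Centralized FL (Theorem 1)

Fix round $t$, and condition on the datasets and $w^{t-1}$. Let $\hat w_\tau$ be gradient descent on $f$ started at $w^{t-1}$, and put $\Delta_\tau=\Pi_\tau/\Pi_{(t-1)K}-1$. By induction, every active model is within $\sigma\Delta_\tau/L$ of $\hat w_\tau$.

Let $z_i$ be the samples used in step $\tau$. Write the mean gradient in that step as $\nabla f(\bar w_{\tau-1})+\nu+e$, where
$$\nu=\frac1n\sum_i\nabla f(\hat w_{\tau-1},z_i)-\nabla f(\hat w_{\tau-1}).$$
Then $\|\nu\|\le\sigma$ and $\|e\|\le2\sigma\Delta_\tau$. Averaging over the cohort and the samples gives $\mathbb E\nu=0$, so
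$$|\mathbb E\langle\nabla f(\bar w_{\tau-1}),\nu\rangle|=|\mathbb E\langle\nabla f(\bar w_{\tau-1})-\nabla f(\hat w_{\tau-1}),\nu\rangle|\le\sigma^2\Delta_\tau.$$
The expected error terms in Lemma 2 therefore total at most $\eta_\tau\sigma^2(\Delta_\tau+6\Delta_\tau^2+\eta_\tau L)$.

In round 1, $\Delta_\tau\le2\tau^c$, so these errors sum to at most $C\mathcal E_0$. In round $t\ge2$, $\Delta_\tau\le1/(t-1)$, so they sum to at most $C\sigma^2/(L(t-1)^2)$. Summing over rounds proves (3) for the training loss. Lemma 1 and $\mathbb Ef(w^0)=\mathbb EF(w^0)$ transfer it to $F$. ∎

### B. Decentralized FL (Theorems 2 and 3)

**Proof of Theorem 2.** Gossip preserves the mean and does not increase disagreement. Let $w_i$ be the models at which step $\tau$ is taken. Apply Lemma 2 with $e=\frac1m\sum_i\nabla f_i(w_i)-\nabla f(\bar w_{\tau-1})$ and with $\nu$ the mean sampling noise. Then $\nu$ is conditionally centered, $\|\nu\|\le\sigma$, and $\mathbb E\|e\|^2\le L^2\Xi_{\tau-1}^2$. Since $\Xi_0=0$ and the step sizes decrease, Lemmas 3 and 1 give the first claim.

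The merging gap is at most $U$, and by smoothness it is at most $\frac L2\Xi_{tK}^2$. Lemma 3 gives the upper bound on $\mathcal M_T$.

For the lower bound, let $t$ attain $B_T(c)$. Take $r=u=1$ and $\zeta=c/(12K^c\sqrt{B_T(c)})$. By (9), $v_j\le1$ for $j\le tK$, and $v_{tK}\ge c^2/192$. Thus $\rho_{tK}=v_{tK}$ and $y_{tK}=0$. By (2),
$$\Gamma_t-h(\rho_{tK},0)=\frac12v_{tK}^2\Big(1-\frac1{mp_t}\Big)\ge\gamma.$$
Apply Lemma 5 with $D$ large, and rescale by (6). ∎

**Proof of Theorem 3.** Take $C_1$ from Lemma 6 with $C_0=1$, and then take $M,V$ from Lemma 7. Let $t$ attain $B=B_T(b)$, so that $t$ is $(b,1)$-regular. Set
$$\zeta=\frac{16VM^b}{cK^c\sqrt B}.$$
This is as small as needed once $C_b$ is large. By (9), every round $s$ with $s^{2b}p_s\ge M^{-2b}B$ has $v_{sK}\ge V$.

If $mp_{t'}<C_1$ for all $t'\in[t/M,t]$, then Lemma 7 applies.

Otherwise, pick $t'\in[t/M,t]$ with $mp_{t'}\ge C_1$, and let $s$ maximize $s^{2b}p_s$ over $s\le t'$. Then $s$ is $(b,1)$-regular, $mp_s\ge C_1$, and $s^{2b}p_s\ge M^{-2b}B$. So Lemma 6 applies.

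In either case, $\Gamma$ is at least a positive constant at some round up to $T$. For small $\zeta$ and large $D$, Lemma 5 shows that the test loss increases by at least half that constant. Rescaling by (6) proves the theorem. ∎

### C. Corollaries and Table II

**Proof of Corollary 1.** If $c<d_s/4$, choose $b\in(c,d_s/4)$. Then $Z_T\le B_\infty(b)\sum_tt^{-1-2(b-c)}$ is bounded uniformly in $m$ and $T$, and Theorem 2 applies.

If $c>d_s/4$, choose $b$ with $\max(d_s/4,c/2)<b<c$. Then $B_\infty(b)$ is unbounded in $m$. When $T_m\ge\kappa$, we have $B_{T_m}(b)=B_\infty(b)$. Otherwise $B_{T_m}(b)\ge T_m^{2b}/m$, which tends to infinity. So $B_{T_m}(b)$ is unbounded, and Theorem 3 applies. ∎

**Proof of Corollary 2.** We have $B_\infty(b)\ge\lfloor\kappa\rfloor^{2b}/m$. Under the hypothesis, this is unbounded for some $b<c$. Hence $d_s<4c$, and the sequence collapses.

For optimality, let $m$ be even and $\kappa=m^{1/(2c)}$, and take
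$$\mathbf A=\big((1-\tfrac1\kappa)\mathbf I_2+\tfrac1\kappa\mathbf P_2\big)\otimes\mathbf P_{m/2}.$$
Then $p_t\le2/m$ for $t\ge2$, so $Z_T\le1+C\kappa^{2c}/m\le C$. ∎

**Tori.** On $(\mathbb Z/N\mathbb Z)^d$ with $m=N^d$, give weight $1/(2d+1)$ to each client and to each of its neighbors. The eigenvalues are
$$\lambda_k=\frac{1+2\sum_{l\le d}\cos(2\pi k_l/N)}{2d+1},\qquad -N/2<k_l\le N/2.$$
They stay away from $-1$ and satisfy $1-\lambda_k\asymp\|k\|^2/N^2$. Comparison with a Gaussian sum gives
$$\kappa\asymp m^{2/d},\qquad p_t\asymp t^{-d/2}+1/m,\tag{13}$$
with constants depending on $d$. Thus $d_s=d$, and every round is $(d/4,C_0)$-regular for some $C_0=C_0(d)$.

**Exponential graph.** Let $m=2^\ell$, and average uniformly over the $2\ell+1$ shifts $0,\pm2^j$ modulo $m$, where $0\le j<\ell$. Every nontrivial character equals $-1$ on some shift and $1$ on the zero shift, so $\kappa\le\ell+\frac12$. The parity character gives $\kappa\ge(2\ell+1)/4$.

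If four shifts sum to zero and are not all zero, two of them share the smallest $2$-adic valuation. There are $O(\ell)$ choices for that pair, $O(\ell)$ for a third shift, and at most two for the last. Hence $p_3=O(\ell^{-2})$. For $c\le1$, both $Z_T$ and $B_\infty(1)$ are $O(1+\kappa^2p_3)=O(1)$.

**Remaining rows.** The complete graph has $\kappa=1$, so $Z_T=B_T(b)=1$. In the last row, $\kappa=\ln m$ and $p_t\ge e^{-2}$ for all $t\le\kappa$, so $d_s=0$.

### D. Comparison on Tori (Theorem 4 and Remark 4)

Take $r=u=1$, and use Lemma 6 with $b=d/4$. By (13), there is $\epsilon>0$ such that $mp_t\ge C_1$ whenever $t\le\epsilon m^{2/d}$. Decrease $\zeta_0$ so that $\zeta_0\le c/12$ and $65\zeta_0^2/c^2$ is at most a quarter of the constant $\gamma$ in Lemma 6.

**Part (a), DFL.** Set $\zeta=\min\{\zeta_0,\ 1/K,\ \sigma\sqrt{3/(LU)}\}$, so that $La^2=U/3$ in (6). By (9) and (13), $v_{TK}\ge9$ for all $T\ge T_0$, where $T_0$ does not depend on $m$. Lemmas 5 and 6 give the claim, with $D$ chosen independently of $m$ and $S$.

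**Part (a), CFL.** Since $v_K\le1$, the first round stays in the quadratic region. It ends in $\Omega$ with $y=0$ and $v_K/\sqrt n\le\|x\|\le1$. From then on, every client performs the same gradient descent on $h+\psi$. The radius is multiplied by $1+\eta_\tau$ per step until it reaches $1$, which happens by a step $\tau_1\le C'n^{1/(2c)}$.

Let $y^\star=\arcsin(2\delta)$. After step $\tau_1$, the triple $(\rho,y,\xi)$ stays in the box
$$[1,3]\times[0,y^\star]\times[0,32\zeta/c].$$
On this box, the Hessian of $h+\psi$ lies between $\mathbf I/8$ and $\mathbf I$. Its gradient vanishes at the upper corner, where it takes the value $-\frac32-\delta^2=\inf g$.

Each step therefore contracts the distance to that corner by a factor $1-\eta_\tau/8$. By smoothness, the excess loss after step $TK\ge\tau_1$ is at most $C(\tau_1/(TK))^{c/4}$. For $TK<\tau_1$, the claimed bound follows from $F\le U$. Finally, $F(w^0)-\min F\ge\frac32La^2=U/2$.

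**Part (b).** By (13), $Z_T\le C\min(T,m^{2/d})^{2c-d/2}$, so Theorem 2 gives the upper bound. For the lower bound, take
$$t=\min(T,\lfloor\epsilon m^{2/d}\rfloor),\qquad\zeta=\frac{144}{c\,(tK)^c\sqrt{p_t}}.$$
Then $v_{tK}\ge9$ by (9), and $\zeta\le\zeta_0$ once $T$ and $m$ are large. Apply Lemmas 5 and 6, and rescale by (6). ∎

**Remark 4.** Lemmas 4 and 5, inequalities (8) and (10), and the proof of Lemma 6 from (12) onward use only $\eta_1=c$ and $\eta_\tau\le1$. For the constant step $\eta_\tau=c$, (13) and $N/j\le1+N-j$ give
$$v_N/v_j\ge C^{-1}(1+N-j)^{-d/4}(1+c)^{N-j}.$$
So (12) holds for all large $N=TK$, with $N-s$ and $\ell$ depending only on $c$ and $d$. The DFL argument of part (a) then applies for every $d$. ∎
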